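# A Short Proof of the Hardness of Solving Polytree-Shaped Limited Memory Influence Diagrams with Binary Variables and Multiple Value Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited memory influence diagrams describe decision problems in which each action is chosen on the basis of restricted information. Mauá, de Campos and Zaffalon proved that deciding whether some strategy beats a given expected utility is NP-complete for polytree-shaped diagrams of bounded treewidth with binary variables and arbitrarily many value nodes. Their reduction from the partition problem approximates exponentials by rational numbers, and most of their proof is spent controlling the error. We prove the same theorem by an exact reduction. In our diagram the expected rewards form a telescoping sum, whose total is minus the square of the difference between the two sides of a partition. No approximation or error estimate is needed.

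*Keywords:* influence diagrams, probabilistic planning, polytrees, computational complexity.

## 1. Introduction

An agent that remembers its whole history may need exponential space just to store its strategy. The *limited memory influence diagrams* (limids) of Lauritzen and Nilsson [1] avoid this by stating explicitly which information each decision may use. Small strategies, however, need not be easy to optimize. Mauá, de Campos and Zaffalon showed that the task is NP-hard for polytree-shaped limids with ternary variables and one value node [2].

The same authors later settled the binary case [3]. They observed that binary polytree-shaped limids with one value node can be solved in polynomial time, by combining a translation into credal networks [4] with the 2U algorithm [5]. Their main theorem [3, Theorem 3] states that, when the number of value nodes is unrestricted, the decision problem for binary polytree-shaped limids of bounded treewidth is NP-complete. That theorem is the subject of this paper.

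The only earlier proof we know is the one in [3]. It builds a diagram whose expected utility is close to $2-e^{1-s}-s$, where $s$ is a normalized subset sum that equals one exactly for a balanced partition. Since parameters must be rational, exponentials are replaced by long Taylor polynomials. One must then bound the truncation error, follow it through a product of $n$ factors, and compare it with the loss suffered by an unbalanced partition.

The reduction given here needs none of these steps. Its actions do not say on which side of the partition a number lies, but whether two consecutive numbers lie on the same side. An action then either keeps or reverses the sign of a running balance, and in both cases leaves its square unchanged. As a result, the change in the squared balance at each stage is an affine function of the new balance, whichever action is taken. A value node with one binary parent can collect this change exactly. Table 1 compares the two proofs.

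*Table 1: The two reductions, for a partition instance with $n$ numbers and bit length $b$.*

| | Reference [3] | This paper |
|---|---|---|
| nodes | $4n+1$ | $3n+1$ |
| treewidth | two | two |
| probabilities | Taylor polynomials of degree $12b$ | an input number over a prefix sum |
| expected utility | approximately $2-e^{1-s}-s$ | exactly minus the square of an integer |
| tools | Taylor remainders, error propagation, concavity | completing a square |

Several ingredients are borrowed. Reducing from the partition problem follows [2, 3], and a chain with one action per stage is used, with ternary states, in [2]. Lerner and Parr [6] store a subset sum in the means of a chain of Gaussian variables. The squared signed sum is the standard objective for number partitioning [7], and taking products of neighboring signs as variables is the classical substitution for the Ising chain. Rewards that telescope are familiar from potential-based reward shaping [8]. What we add is the observation that sign reversals allow a *quadratic* function of a mean to telescope into ordinary expected rewards.

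Section 2 fixes the notation and recalls how a strategy is evaluated. Section 3 contains the reduction. The only external result it uses is the NP-completeness of the partition problem.

## 2. Limited Memory Influence Diagrams

The following decision problem illustrates the formalism, and is also the one we shall prove hard.

> A switch with positions $-1$ and $+1$ is hidden from its operator. At each stage $i=1,\dots,n$, the operator either leaves it alone ($D_i=1$) or flips it ($D_i=-1$). With a known probability, which depends on the stage, a fault then resets the switch to $+1$. A reward $V_i$ is determined by the resulting position $S_i$. The operator must fix all actions in advance, and wants to maximize the expected total reward.

```
         D_1      D_2               D_n
          |        |                 |
          v        v                 v
S_0 ---> S_1 ---> S_2 ---> ... ---> S_n
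          |        |                 |
          v        v                 v
         V_1      V_2               V_n
```

*Figure 1: The limid of the switch problem, with states $S_i$, actions $D_i$ and value nodes $V_i$.*

In general, a limid is a directed acyclic graph with *state*, *action* and *value* nodes, in which value nodes have no children. We write $\mathrm{Pa}(X)$ for the parents of a node $X$. Each state variable $S$ comes with a table of probabilities $P(S\mid\mathrm{Pa}(S))$, and each value node $V$ with a table of rewards $V(\mathrm{Pa}(V))$. All entries are rational numbers written in binary. The limid has *binary variables* if every state and action variable has two possible values.

A *strategy* $\delta$ assigns to each action variable a *policy*, that is, a table giving an action for each configuration of its parents. For an action without parents, this is a single value. Regarding policies as conditional probability tables with entries zero and one, we obtain a joint distribution $P(\cdot\mid\delta)$ as the product of the tables of all state and action variables. The utility $U$ is the sum of all rewards, so that $E[U\mid\delta]=\sum_V E[V\mid\delta]$.

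### 2.1. Polytrees, Treewidth and Strategy Evaluation

A limid is *polytree-shaped* if its underlying undirected graph is a tree. Its *treewidth* is that of its moral graph, the undirected graph in which each node and its parents are made into a clique. For a polytree, this is the largest number of parents of a node. The limid in Figure 1 is thus polytree-shaped and has treewidth two.

In a polytree-shaped limid of bounded treewidth with binary variables, every policy has bounded size, and $E[U\mid\delta]$ can be computed exactly in polynomial time. We recall the standard argument. Distinct parents of a node $X$ have disjoint sets of ancestors (counting each node among its own ancestors), since otherwise the underlying graph would contain a cycle. The parents are therefore mutually independent under any strategy, and every function $g$ of them satisfies

$$
E[g\mid\delta]=\sum_{y} g(y)\prod_{Y\in\mathrm{Pa}(X)}P(Y=y_Y\mid\delta),
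$$

where $y$ ranges over the boundedly many configurations of $\mathrm{Pa}(X)$. Applied in topological order with $g=P(X=x\mid\mathrm{Pa}(X))$, this formula gives all marginal probabilities. With $g=V$ it gives the expected rewards. The numbers have polynomial length, because every marginal is a multiple of $1/Q$ in $[0,1]$, where $Q$ is the product of the denominators of all probabilities in the input.

## 3. Strategy Selection with Binary Variables and Multiple Value Nodes is NP-Hard in Polytrees

We reduce from the *partition problem*, which is NP-complete [9]. Writing the side of each number as a sign, it reads as follows.

> Given positive integers $z_1,\dots,z_n$ in binary, are there signs $\sigma_1,\dots,\sigma_n\in\{-1,+1\}$ such that $\sum_{i=1}^n\sigma_iz_i=0$?

Given an instance, let $w_0=0$ and $w_i=z_1+\dots+z_i$. We use the limid of Figure 1, with all state and action variables taking values in $\{-1,+1\}$. A strategy is then a vector $\delta\in\{-1,+1\}^n$. Let $S_0=1$ with probability one, and for $i=1,\dots,n$ define

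$$
P(S_i=1\mid S_{i-1},D_i)=
\begin{cases}
1 & \text{if } D_iS_{i-1}=1,\\
z_i/w_i & \text{if } D_iS_{i-1}=-1,
\end{cases}
\qquad\qquad
V_i=z_i^2-2z_iw_iS_i. \tag{1}
$$

In words, $S_i$ is reset to $1$ with probability $z_i/w_i$, and is set to $D_iS_{i-1}$ with the remaining probability $w_{i-1}/w_i$. All these parameters are computable in polynomial time.

The next lemma gives the expected utility of every strategy in closed form.

**Lemma 1.** *In the limid defined by (1), every strategy $\delta$ satisfies*

$$
E[U\mid\delta]=-\Big(\sum_{i=1}^n \delta_{i+1}\cdots\delta_n\,z_i\Big)^2,
$$

*where the empty product (for $i=n$) equals one.*

PROOF. Let $m_i=w_iE[S_i\mid\delta]$, so that $m_0=0$. By (1),

$$
E[S_i\mid\delta]=\frac{z_i}{w_i}+\frac{w_{i-1}}{w_i}\,\delta_i\,E[S_{i-1}\mid\delta],
$$

and multiplying by $w_i$ gives

$$
m_i=z_i+\delta_im_{i-1}. \tag{2}
$$

Since $\delta_i^2=1$, we have $(m_i-z_i)^2=m_{i-1}^2$, and therefore

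$$
E[V_i\mid\delta]=z_i^2-2z_im_i=(m_i-z_i)^2-m_i^2=m_{i-1}^2-m_i^2.
$$

Summing over $i$ yields $E[U\mid\delta]=-m_n^2$. Unrolling (2) yields $m_n=\sum_{i=1}^n\delta_{i+1}\cdots\delta_n\,z_i$. □

It remains to check that every partition is represented by a strategy.

**Proposition 2.** *The maximum expected utility of the limid defined by (1) is $0$ if the partition instance has a solution, and at most $-1$ otherwise.*

PROOF. By Lemma 1, the expected utility of any strategy is minus the square of a signed sum of $z_1,\dots,z_n$, so it is never positive. If the instance has no solution, every signed sum is a nonzero integer, and every expected utility is at most $-1$.

If $\sigma$ is a solution, take $\delta_1=1$ and $\delta_i=\sigma_{i-1}\sigma_i$ for $i=2,\dots,n$. Then $\delta_{i+1}\cdots\delta_n=\sigma_i\sigma_n$ for every $i$, and Lemma 1 gives $E[U\mid\delta]=-\big(\sigma_n\sum_i\sigma_iz_i\big)^2=0$. □

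The theorem of Mauá, de Campos and Zaffalon follows.

**Theorem 3.** *The following problem is NP-complete. The input is a rational number $r$ and a polytree-shaped limid of bounded treewidth with binary variables and any number of value nodes. The question is whether $E[U\mid\delta]>r$ for some strategy $\delta$. This holds for every fixed treewidth bound of at least two.*

PROOF. By Section 2.1, a strategy has polynomial size and can be evaluated in polynomial time, so the problem is in NP. The limid defined by (1) is built in polynomial time, is polytree-shaped, and has treewidth two and binary variables. By Proposition 2, it admits a strategy with $E[U\mid\delta]>-1/2$ if and only if the partition instance has a solution. Hence the problem is NP-hard. □

The same proof applies with $\ge$ in place of $>$. It also applies to any fixed rational threshold $r$, after adding $r+1/2$ to $V_1$.

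## 4. Conclusion

We have reproved the main theorem of [3], that strategy selection is NP-complete in polytree-shaped limids of bounded treewidth with binary variables and arbitrarily many value nodes. The reduction is exact, and its correctness rests on the single identity $E[V_i\mid\delta]=m_{i-1}^2-m_i^2$. As in [3], it starts from the partition problem and so relies on numbers being written in binary.

The hard instances have a familiar form. They are finite-horizon Markov decision processes with two states, two actions and no observations, whose transitions and rewards vary with time, and whose rewards are integers that depend only on the stage and the current state. Optimal planning is therefore already NP-hard for that class.

## References

[1] S. L. Lauritzen, D. Nilsson, Representing and solving decision problems with limited information, Management Science 47 (2001) 1235–1251.

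[2] D. D. Mauá, C. P. de Campos, M. Zaffalon, Solving limited memory influence diagrams, Journal of Artificial Intelligence Research 44 (2012) 97–140.

[3] D. D. Mauá, C. P. de Campos, M. Zaffalon, On the complexity of solving polytree-shaped limited memory influence diagrams with binary variables, Artificial Intelligence 205 (2013) 30–38.

[4] C. P. de Campos, Q. Ji, Strategy selection in influence diagrams using imprecise probabilities, in: Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence (UAI), 2008, pp. 121–128.

[5] E. Fagiuoli, M. Zaffalon, 2U: An exact interval propagation algorithm for polytrees with binary variables, Artificial Intelligence 106 (1) (1998) 77–107.

[6] U. Lerner, R. Parr, Inference in hybrid networks: Theoretical limits and practical algorithms, in: Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence (UAI), 2001. arXiv:1301.2288.

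[7] A. Lucas, Ising formulations of many NP problems, Frontiers in Physics 2 (2014) 5.

[8] A. Y. Ng, D. Harada, S. Russell, Policy invariance under reward transformations: Theory and application to reward shaping, in: Proceedings of the 16th International Conference on Machine Learning (ICML), 1999, pp. 278–287.

[9] M. R. Garey, D. S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, W. H. Freeman, 1979.
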